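# Mechanism Design with Relaxed Payment Caps for Bike Sharing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A bike-sharing platform can pay users to park where bikes are needed. In the auction of Lv et al. (2020), no payment may exceed the predicted revenue of the task, and this cap costs a truthful mechanism revenue even when the budget never binds. Assuming such a sufficient budget, we ask how much is recovered if payments may reach $\gamma\ge1$ times the predicted revenue while the benchmark stays the same.

We answer the question for every $\gamma$ in *busy* markets, where the optimal revenue per location is large compared with any single task. There, the smallest fraction of the optimum that a universally truthful mechanism must lose is an explicit function $\Lambda(\gamma)$. It satisfies $\Lambda(1)=1/e$, $\Lambda(1+\delta)=1/e-\Theta(\sqrt\delta)$ as $\delta\to0$, and $\Lambda(\gamma)=1/(1+\sqrt\gamma)^2$ for $\gamma\ge1.76$. A posted-price mechanism serving users in random order approaches this loss. In somewhat larger markets, so does a deterministic exponential-time mechanism.

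In arbitrary markets, the optimal deterministic loss is exactly $1/(1+\gamma)$, and randomization does strictly better. The optimal randomized loss there remains open for $\gamma>1$.

## 1 Introduction

Shared bicycles accumulate in the wrong places, and paying riders to park elsewhere is a cheap remedy. Since a rider's cost is private, the platform needs a truthful reverse auction. Classical auctions of this kind constrain only the total payment (Singer 2010; Anari, Goel, and Nikzad 2014). Lv et al. (2020) added a cap: each payment must be at most the predicted revenue of the assigned task. With a sufficient budget, their mechanism TruPreTar is a 2-approximation for revenue, and they proved a lower bound of $\sqrt2$. Zhang, Wu, and Bei (2018) had obtained a tight factor of 2 for a different objective in forward auctions with variable reserve prices.

A binding cap makes the problem resemble assignment without money. There, deterministic mechanisms lose a factor of 2 (Dughmi and Ghosh 2010; Krysta et al. 2014; Auricchio and Zhang 2023). Random serial dictatorship achieves $e/(e-1)$ (Karp, Vazirani, and Vazirani 1990; Krysta et al. 2014), which is also the best ratio for envy-free assignment (Bogomolnaia and Moulin 2015).

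However, the cap is only a prediction, and a platform may be willing to exceed it somewhat. With no cap, it could pay every winner one high price and lose no revenue. The results above do not cover the range between these extremes. Resource augmentation has been studied for truthful assignment with enlarged capacities (Caragiannis et al. 2016), but to our knowledge not with enlarged payment caps.

In this paper, we allow payments of up to $\gamma$ times the predicted revenue and measure the *loss*, the fraction of the original optimum that is forgone. We assume a sufficient budget throughout, because a tight budget forces a loss of $1/e$ even with no cap (Anari, Goel, and Nikzad 2014). Below, $n$ is the number of users, $m$ the number of locations and $\bar r$ the largest task revenue. Our contributions are the following.

- We design a posted-price mechanism, TruRelCap, whose loss approaches $\Lambda(\gamma)$ when $\mathrm{OPT}\gg m\bar r$. No universally truthful mechanism does better, even with a single location (Theorems 3 and 5).
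- When $\mathrm{OPT}\gg m^2\bar r\log^2 n$, a deterministic exponential-time mechanism approaches the same loss (Theorem 4). Under the original cap, its ratio approaches $e/(e-1)$.
- In arbitrary markets, the optimal deterministic loss is $1/(1+\gamma)$ (Theorem 1). The gap between $\sqrt2$ and 2 therefore closes at 2. A randomized mechanism does strictly better for every $\gamma$ (Theorem 6).
- We evaluate $\Lambda$ (Theorem 7). Its slope at $\gamma=1$ is infinite, so in busy markets a small relaxation has a disproportionate effect.

The constants at $\gamma=1$ are familiar from assignment without money. The main new content is the curve for $\gamma>1$.

## 2 Model

There are $n\ge2$ users and $m$ locations. Each location has at most $n$ tasks. Task $j$ has a public revenue, or value, $r_j>0$, and $\bar r=\max_j r_j$. User $i$ has a private cost $c_i\ge0$ and a public set of reachable locations. She can perform one task at any of them. Every bipartite graph arises in this way, with one task per location.

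As in Lv et al. (2020), $\mathrm{OPT}$ is the largest total value of a matching that uses only reachable pairs $(i,j)$ with $c_i\le r_j$. We fix an optimal matching $O$.

A mechanism maps bids $b$ to a matching and payments. A winner has utility $p_i-c_i$, and losers are paid nothing. A deterministic mechanism is **$\gamma$-capped** if it satisfies:

- *Incentive compatibility:* bidding $b_i=c_i$ is a dominant strategy.
- *Individual rationality:* $p_i\ge b_i$ for every winner.
- *Relaxed cap:* $p_i\le\gamma r_j$ whenever $i$ is assigned task $j$.

A randomized mechanism is $\gamma$-capped if it is a distribution over deterministic ones, so truthfulness is universal. Its revenue $R$ is the total value of the assigned tasks. Its loss on an instance is $1-\mathbb E[R]/\mathrm{OPT}$.

Rescaling the values gives a second reading of every result. The platform keeps the original cap $p_i\le r_j$, and competes with the best matching whose trades have a margin, $c_i\le r_j/\gamma$.

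We use the characterization of Myerson (1981). In a deterministic $\gamma$-capped mechanism, user $i$ faces a threshold $\theta_i(b_{-i})$. She wins below it, loses above it, and is paid $\theta_i$ when she wins.

### Limits of Existing Mechanisms

**Random serial dictatorship.** One can visit users in random order and offer each her most valuable free task $j$ at price $\gamma r_j$. When costs are zero, $\gamma$ has no effect. On the triangular graph of Karp, Vazirani, and Vazirani (1990), with nearly equal values, the loss still tends to $1/e$.

**Scaled VCG.** Give edge $(i,j)$ the weight $\gamma r_j-b_i$. Choose a maximum-weight matching $M$, breaking ties toward more edges. Pay winner $i$ the amount $b_i+W-W_{-i}$, where $W$ and $W_{-i}$ are the maximum weights with and without her.

**Theorem 1.** *Scaled VCG is $\gamma$-capped and has loss at most $1/(1+\gamma)$ on every instance. No deterministic $\gamma$-capped mechanism guarantees a smaller loss on all instances.*

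*Proof.* VCG is truthful and individually rational. If $(i,j)\in M$, then $W-W_{-i}\le\gamma r_j-b_i$, which gives the cap.

Each task $j$ covered by $O$ but not by $M$ starts its own path in $M\triangle O$. Switching along that path cannot increase the weight of $M$. There are two cases.

- The path ends at a task $j'$ covered only by $M$. Then $r_j\le r_{j'}$.
- The path ends at a user $i$ covered only by $O$, say $(i,j')\in O$. Then $\gamma r_j\le c_i\le r_{j'}$. Here $j'\ne j$, since otherwise an edge of nonnegative weight could be added to $M$. So both matchings cover $j'$.

Let $X$ be the value of the tasks covered by both matchings, and $Y$ the value of those covered only by $M$. Then $\mathrm{OPT}\le X+Y+X/\gamma\le(1+1/\gamma)R$.

For the lower bound, we adapt the usual two-agent argument from assignment without money. Take two users and one location, with task values $1$ and $\sigma>\gamma$. At costs $(\sigma,\sigma)$ somebody must win, say user 1, so $\theta_1(\sigma)\ge\sigma$. At costs $(1,\sigma)$ she is therefore paid at least $\sigma$ and must get the larger task. User 2 cannot be paid enough for the smaller task. The loss is $1/(1+\sigma)$, and we let $\sigma\downarrow\gamma$. ∎

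A large market does not help scaled VCG. If many copies of the last instance share one location, it still fills at most half of the tasks.

## 3 Mechanism Design of TruRelCap

We first define the target loss.

**Definition 1.** For a finite sequence $1=x_0\le x_1\le\dots\le x_\ell$, put $x_{-1}=0$ and

$$S(x)=\sum_{k=1}^{\ell}\Big(1-\frac{x_{k-1}}{x_k}\Big),\qquad D_\gamma(x)=\sum_{k=0}^{\ell}\gamma^k(x_k-x_{k-1}).$$

Define $\Lambda=\Lambda(\gamma)=\sup_x S(x)/D_\gamma(x)$.

Since $S(x)\le\ln x_\ell$ and $D_\gamma(x)\ge x_\ell$, we have $0\le\Lambda\le1/e$.

The mechanism has integer parameters $Q\ge2$ and $K\ge Q^2$, and we write $\epsilon=1/Q$. At each location, sort the tasks by decreasing value and cut them into consecutive *blocks*. The first block has size $K$, and a block of size $s$ is followed by one of size $\lfloor(1+\epsilon)s\rfloor$. An incomplete final block is discarded. For a block $a$, let $K_a$ be its size, let $v_a$ be its smallest value, and let $\rho_a=(K_a-Q-1)/n\in(0,1)$.

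The key idea is to give each block a *score*, namely its value discounted by how fast it is being used up. The platform does not know which block the optimum intends for an arriving user. It draws one offer from a lottery that protects against all possibilities at once: for each reachable block $a$, a user of cost at most $v_a$ yields expected score at least $z_a-\Lambda v_a$. The relaxed cap helps because the price $v_a$ can be paid at a less valuable but less congested block.

**Algorithm 1: TruRelCap (truthful mechanism with relaxed caps).** Set a counter $q_a=0$ for every block. For each user $i$, in uniformly random order:

1. Set $z_a=v_a(1-q_a/Q)$ for each block she can reach, and set $h=0$.
2. Scan her reachable blocks in decreasing order of $v_a$. Whenever $z_a-\Lambda v_a>h$:
   - let $a^*$ have the largest score among her reachable blocks with value at least $v_a/\gamma$;
   - give probability $(z_a-\Lambda v_a-h)/z_{a^*}$ to the offer "block $a^*$ at price $v_a$";
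   - set $h=z_a-\Lambda v_a$.
3. Draw one offer, making none with the remaining probability. If its price is at least $b_i$, assign her a free task of that block and pay her that price.
4. For every block $a$, set $q_a\leftarrow\max(q_a-\rho_a,0)+y_a$, where $y_a=1$ if she was assigned to $a$ and $y_a=0$ otherwise.

*A walk-through example.* Let $\gamma=4$, so that $\Lambda=1/9$ by Theorem 7. Suppose a user reaches two blocks, with $(v,z)=(36,6)$ and $(9,8)$. The first requires expected score $6-4=2$. The price 36 is allowed at the second block, which has the higher score, so that block is offered at price 36 with probability $2/8$. The second block requires expected score $8-1=7$, so it is also offered at price 9 with probability $5/8$.

## 4 Analysis of TruRelCap

The main point is that the probabilities in step 2 never total more than one. For $\gamma=1$, this is a relative of the $1/e$ regret bound for pricing without priors (Bergemann and Schlag 2008).

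**Lemma 1.** *The probabilities in step 2 sum to at most 1, and only blocks of positive score are offered. If a truthful user reaches block $a$ and has cost at most $v_a$, the expected score of her assigned block is at least $z_a-\Lambda v_a$. An unassigned user counts as score 0.*

*Proof.* When an offer is created, $z_{a^*}\ge z_a>0$. By telescoping, $h$ always equals the sum of probability times score over the offers created so far. Just after $a$ is scanned, $h\ge z_a-\Lambda v_a$, and all these offers have price at least $v_a$. This proves everything except the bound on total probability.

Assume some offer is created, and let $A_0$ be the set of reachable blocks. Given a nonempty set $A_k$, let $a_k$ be a member of largest score $Z_k$, and put

$$A_{k+1}=\{a\in A_k: v_a>\gamma v_{a_k}\}.$$

These sets are strictly shrinking prefixes of the scan. Let $h_k$ be the value of $h$ after $A_k$ is scanned. Let $\ell$ be the last index with $h_\ell>0$. Then $Z_0\ge\dots\ge Z_\ell>0$ and $h_{\ell+1}=0$.

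When a block of $A_k\setminus A_{k+1}$ is scanned, $a_k$ is a candidate for $a^*$. Put $x_k=Z_0/Z_k$. The total probability is thus at most

$$\sum_{k=0}^{\ell}\frac{h_k-h_{k+1}}{Z_k}=\sum_{k=0}^{\ell}\frac{h_k}{Z_0}(x_k-x_{k-1}).\tag{1}$$

We claim that $h_k\le Z_k-\Lambda\gamma^kZ_0$ for $k\le\ell$. For $k=0$, the inequality $z_a\le v_a$ gives $z_a-\Lambda v_a\le(1-\Lambda)Z_0$. For $k\ge1$, each $a\in A_k$ has $z_a\le Z_k$ and $v_a>\gamma^kv_{a_0}\ge\gamma^kZ_0$. Since $h_k>0$, it equals $z_a-\Lambda v_a$ for some $a\in A_k$, and the claim follows.

Hence (1) is at most

$$\sum_{k=0}^{\ell}\Big(\frac1{x_k}-\Lambda\gamma^k\Big)(x_k-x_{k-1})=1+S(x)-\Lambda D_\gamma(x)\le1.\qquad∎$$

**Lemma 2.** *At all times $q_a\le Q+1$, and block $a$ receives at most $K_a$ users.*

*Proof.* A block is offered only when its score is positive, that is, when $q_a<Q$. This gives the first claim. The number of users assigned to $a$ is the final $q_a$ plus the total amount subtracted in step 4. This is at most $Q+1+n\rho_a=K_a$. ∎

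**Theorem 2.** *TruRelCap is $\gamma$-capped and, given the constant $\Lambda(\gamma)$, runs in polynomial time.*

*Proof.* By Lemmas 1 and 2, the mechanism is well defined. Fix the order and the coins. Each user receives at most one offer, which does not depend on her bid, and wins exactly when its price covers her bid. The price satisfies $v_a\le\gamma v_{a^*}$, and every task in $a^*$ has value at least $v_{a^*}$. Each step takes polynomial time. ∎

The mechanism needs only $n$ and the tasks in advance. It can therefore run in real time if users arrive in random order.

## 5 Theoretical Guarantee on Revenue

**Assumption 1 (Busy market).** $\mathrm{OPT}\gg m\bar r$.

Informally, the average location receives many bikes. The next theorem holds for all instances, and Assumption 1 makes its additive term negligible. The counters act as dual prices, a standard device in random-order allocation (Agrawal and Devanur 2015). Lemma 1 replaces the usual best response to those prices, which would require knowing the user's cost.

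**Theorem 3.** *Let $R'\le R$ be the revenue of TruRelCap with each task counted at the value of its block. Then*

$$\mathbb E[R']\ge(1-\Lambda(\gamma)-11\epsilon)\,\mathrm{OPT}-mK\bar r.$$

*In particular, with $K=Q^2$, the loss is at most $\Lambda(\gamma)+12\epsilon$ whenever $\mathrm{OPT}\ge m\bar r/\epsilon^3$.*

*Proof.* **Rounding the optimum.** At each location, drop the users that $O$ assigns to the first block. From every later block, including an incomplete one, move its users to the preceding block. If they do not all fit, keep those who had the most valuable tasks. This retains at least a $1/(1+\epsilon)$ fraction of their value.

We obtain an assignment $O'$ that sends $o_a\le K_a$ users to block $a$, each with cost at most $v_a$. Its value is

$$V:=\sum_a o_av_a\ge(1-\epsilon)\mathrm{OPT}-mK\bar r.\tag{2}$$

Let $q_{a,t}$ be the counter before round $t$, and $y_{a,t}$ the indicator in step 4. Put $w_{a,t}=\epsilon v_aq_{a,t}$, so that $0\le w_{a,t}\le2v_a$ and

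$$R'=\sum_{a,t}(v_a-w_{a,t})y_{a,t}+\sum_{a,t}w_{a,t}y_{a,t}.\tag{3}$$

**The first sum.** Among the users remaining before round $t$, let $\phi_{a,t}$ be the fraction that $O'$ sends to $a$. Given the history, the next user is uniform among those remaining. By Lemma 1, round $t$ contributes at least $\sum_a\phi_{a,t}((1-\Lambda)v_a-w_{a,t})$ in conditional expectation. Since $\mathbb E\phi_{a,t}=o_a/n$, the first sum has expectation at least

$$(1-\Lambda)V-\mathbb E\sum_{a,t}w_{a,t}\phi_{a,t}.$$

**The second sum.** Fix a block and omit its index. Let $d_t=\min(q_t,\rho)$ and $U=\sum_ty_t$, so that $\sum_td_t\le U$. Squaring the update and summing gives

$$0\le q_{n+1}^2=\sum_t\big[2q_t(y_t-d_t)+(y_t-d_t)^2\big]\le2\sum_tq_t(y_t-d_t)+2U.$$

Also $q_td_t\ge q_t\rho-d_t$, in both cases $d_t=\rho$ and $d_t=q_t$. Hence $\sum_tq_ty_t\ge\rho\sum_tq_t-2U$. The second sum in (3) is therefore at least $\sum_{a,t}w_{a,t}\rho_a-2\epsilon R'$. Combining the two sums,

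$$(1+2\epsilon)\,\mathbb E[R']\ge(1-\Lambda)V-2\sum_av_a\sum_t\mathbb E(\phi_{a,t}-\rho_a)^+.\tag{4}$$

**The sampling error.** Put $\kappa=K_a/n$. Since $K_a\ge Q^2$, we have $\rho_a\ge(1-2\epsilon)\kappa$, and so

$$(\phi_{a,t}-\rho_a)^+\le2\epsilon\phi_{a,t}+(\phi_{a,t}-\kappa)^+.$$

The variable $\phi_{a,t}$ is the mean of $s=n-t+1$ draws without replacement. Its expectation is $o_a/n\le\kappa$ and its variance is at most $o_a/(ns)$. By Markov's inequality, it exceeds $\kappa$ with probability at most $o_a/K_a$. Cauchy–Schwarz now gives

$$\mathbb E(\phi_{a,t}-\kappa)^+\le\frac{o_a}{\sqrt{nsK_a}}\le\frac{\epsilon\,o_a}{\sqrt{ns}}.$$

Since $\sum_{s\le n}(ns)^{-1/2}\le2$, the inner sum in (4) is at most $4\epsilon o_a$. Thus $(1+2\epsilon)\mathbb E[R']\ge(1-\Lambda-8\epsilon)V$, and (2) completes the proof. ∎

Next we show that the lower bound of Theorem 1 disappears in sufficiently busy markets. The other users' bids can replace the coins, an idea due to Aggarwal et al. (2005). We implement it with the rounding method of Beck and Fiala (1981).

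**Theorem 4.** *For every $\epsilon=1/Q$ there is a deterministic $\gamma$-capped mechanism, running in exponential time, with*

$$R\ge(1-\Lambda(\gamma)-12\epsilon)\,\mathrm{OPT}-O(m^2\epsilon^{-2}\log^2n)\,\bar r.$$

*Proof.* Block sizes grow by a factor of at least $1+\epsilon/2$. So, whatever $K$ is, the number of blocks is at most an integer $\beta=O(m\epsilon^{-1}\log n)$. Take $K=\max(Q^2,2\beta Q)$. Round each bid up to the nearest block value, or to $\infty$. This does not affect TruRelCap and leaves finitely many profiles.

The distribution of the offer made to user $i$ depends only on $b_{-i}$. Let $\xi(i,b_{-i},a,p)$ be $1-\epsilon$ times the probability that she is offered block $a$ at price $p$. Add a variable for "no offer", so that each *group* of variables with the same $(i,b_{-i})$ sums to 1. Define

$$\mathrm{load}(b,a)=\sum_i\sum_{p\ge b_i}\xi(i,b_{-i},a,p).$$

This is $1-\epsilon$ times the expected use of $a$ at profile $b$, so it is at most $(1-\epsilon)K_a$. Each variable occurs in at most $\beta$ loads.

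We now round the variables. Suppose $F>0$ of them are fractional. At most $F/2$ groups contain a fractional variable. Fewer than $F/2$ loads contain more than $2\beta$ fractional variables. We can therefore move the fractional variables along a line that preserves these groups and loads, until one more becomes integral. Repeat until all are integral. Each load changes by at most $2\beta$ in total.

Each $(i,b_{-i})$ now specifies at most one offer, and user $i$ wins exactly when its price covers her bid. This rule is $\gamma$-capped. It is feasible because $(1-\epsilon)K_a+2\beta\le K_a$. Its revenue is at least $(1-\epsilon)\mathbb E[R']-2\beta^2\bar r$, and Theorem 3 applies. ∎

The loss $\Lambda(\gamma)$ cannot be improved.

**Theorem 5.** *Let $\gamma\ge1$ and $\eta,C>0$. Every randomized $\gamma$-capped mechanism has loss at least $\Lambda(\gamma)-\eta$ on some instance with one location and $\mathrm{OPT}\ge C\bar r$.*

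*Proof.* Choose a rational sequence $x$ and $\sigma>\gamma$ with $S(x)/D_\sigma(x)>\Lambda-\eta$. Put $f_k=(x_k-x_{k-1})/x_\ell$ for $0\le k\le\ell$. The location has $nf_k$ tasks of value $\sigma^k$. Each of the $n$ users independently has cost $\sigma^k$ with probability $f_k$. As $n\to\infty$, with probability $1-o(1)$,

$$\mathrm{OPT}\ge(1-o(1))\,nD_\sigma(x)/x_\ell.\tag{5}$$

Fix a deterministic $\gamma$-capped mechanism. Give each task of value $\sigma^k$ the score $1/x_k\le\sigma^k$. Then $R$ is at most

$$\sum_knf_k(\sigma^k-1/x_k)=\frac n{x_\ell}\big(D_\sigma(x)-S(x)-1\big)$$

plus the total score of the assigned tasks.

Condition on $c_{-i}$. If $\theta_i<1$, user $i$ loses. Otherwise let $k\le\ell$ be the largest index with $\sigma^k\le\theta_i$. She wins with probability at most $x_k/x_\ell$. Since $\gamma\sigma^{k-1}<\theta_i$, the cap forces her task to have value at least $\sigma^k$, and hence score at most $1/x_k$. Her expected score is thus at most $1/x_\ell$. Summing over users,

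$$\mathbb E[R]\le\frac n{x_\ell}\big(D_\sigma(x)-S(x)\big).$$

Averaging extends this bound to randomized mechanisms. For large $n$, some profile satisfying (5) therefore has loss at least $\Lambda-\eta$. Since $\bar r\le\sigma^\ell$ does not grow with $n$, that profile also has $\mathrm{OPT}\ge C\bar r$. ∎

### Markets That Are Not Busy

Without Assumption 1 we prove a weaker guarantee. Consider a detector that clicks at rate 1 while live, starts live, and is dead for time $\ln\gamma$ after each click. Let $G(t)$ be the expected number of clicks in $[0,t]$, with $G(t)=0$ for $t\le0$. The detector is dead at time $t$ with probability $G(t)-G(t-\ln\gamma)$, so

$$G'(t)=1-G(t)+G(t-\ln\gamma)\qquad(t>0).\tag{6}$$

Let $\tau$ solve $G(\tau)=1$, and put $\Lambda^+=\Lambda^+(\gamma)=e^{-\tau}$. Note that $\Lambda^+(1)=1/e$.

**Algorithm 2: deferred acceptance with random multipliers.**

1. Draw independent $\chi_i\in[\Lambda^+,1]$ with $\Pr[\chi_i\le s]=G(\ln(s/\Lambda^+))$.
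2. Let $H=\lceil\gamma/\epsilon\rceil$. For each reachable pair $(i,j)$, create contracts $(i,j,p)$ for $p=r_j$ and for $p=k\gamma r_j/H$, $0\le k\le H$.
3. User $i$ accepts contracts with $p\ge b_i$ and prefers larger $p$. Task $j$ accepts contracts with $\chi_ip\le r_j$ and prefers smaller $\chi_ip$. Ties follow a fixed order.
4. Output the user-optimal stable allocation.

An allocation is *stable* if it is a matching of mutually acceptable contracts and no contract is strictly preferred by both of its parties. We use four standard facts about one-to-one matching with finitely many contracts and strict preferences (Kelso and Crawford 1982; Hatfield and Milgrom 2005):

- **(a)** User-optimal and task-optimal stable allocations exist, and deferred acceptance finds them.
- **(b)** All stable allocations match the same tasks.
- **(c)** The user-optimal rule is strategy-proof for users.
- **(d)** Adding a user makes no task worse off in the task-optimal allocation.

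**Theorem 6.** *For every $\epsilon>0$, Algorithm 2 is $\gamma$-capped and has loss at most $\Lambda^+(\gamma)+\epsilon$ on every instance. Moreover, $\Lambda^+(\gamma)<1/(1+\gamma)$.*

*Proof.* Fact (c) and the choice of prices show that the mechanism is $\gamma$-capped. The revenue analysis is a randomized primal-dual argument in the style of Devanur, Jain, and Kleinberg (2013).

By (b), we may compute $R$ in the *task-optimal* allocation. For each of its contracts $(i,j,p)$, put $z_j=u_i=\chi_ip$. Put $z_j=r_j$ for unmatched tasks and $u_i=0$ for unmatched users. Then

$$R=\sum_j(r_j-z_j)+\sum_iu_i\ \ge\ \mathrm{OPT}-\sum_{(i,j)\in O}(z_j-u_i).\tag{7}$$

Fix $(i,j)\in O$ and $\chi_{-i}$. Let $sr_j$ be the value of $z_j$ in the task-optimal allocation without $i$. Then $s\in[0,1]$ does not depend on $\chi_i$, and $z_j\le sr_j$ by (d). There are three cases.

- User $i$ is unmatched. The allocation is then stable without her, so task-optimality in that market gives $sr_j\le z_j$. The contract $(i,j,r_j)$ does not block, so $\chi_ir_j\ge z_j$. Thus $\chi_i\ge s$ and $z_j-u_i=sr_j$.
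- She is matched at a price $p\ge\gamma r_j$. Then $z_j-u_i\le(s-\gamma\chi_i)r_j$.
- She is matched at a price $p<\gamma r_j$. She then prefers some contract $(i,j,p')$ with $p<p'\le p+\epsilon r_j$. Stability gives $\chi_ip'\ge z_j$, so $z_j-u_i\le\epsilon r_j$.

Averaging over $\chi_i$ gives $\mathbb E[z_j-u_i]\le(\Delta(s)+\epsilon)r_j$, where

$$\Delta(s)=s\Pr[\chi_i\ge s]+\mathbb E(s-\gamma\chi_i)^+.$$

For $s\le\Lambda^+$ we have $\Delta(s)=s$. For $\Lambda^+<s<1$ and $t=\ln(s/\Lambda^+)$, equation (6) gives

$$\Delta'(s)=1-G(t)-G'(t)+G(t-\ln\gamma)=0.$$

So $\Delta\le\Lambda^+$ on $[0,1]$, and (7) gives the loss bound. Finally, $\chi_i>\Lambda^+$ almost surely, so $\Lambda^+=\Delta(1)=\mathbb E(1-\gamma\chi_i)^+<1-\gamma\Lambda^+$. ∎

**Practical Guideline.** A platform that refuses to overpay can use the second reading of the model. It runs TruRelCap with $\gamma=2$ on halved values, so that no payment exceeds the predicted revenue. Its benchmark is then the best matching whose trades cost at most half their revenue. If the market is busy for this benchmark, the platform secures about 83% of it in expectation. The guarantee of VCG is two thirds.

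## 6 Evaluation of the Loss

We now evaluate $\Lambda$. Let $\gamma_0\approx1.755$ solve $\gamma^{3/2}=1+\sqrt\gamma$.

**Theorem 7.** *We have $\Lambda(1)=1/e$, and $\Lambda(1+\delta)=1/e-\Theta(\sqrt\delta)$ as $\delta\downarrow0$. For $\gamma\ge\gamma_0$,*

$$\Lambda(\gamma)=\frac1{(1+\sqrt\gamma)^2}.$$

*Proof.* **Near 1.** The sequence $x_k=e^{k/\ell}$ gives $\Lambda(\gamma)\ge(1-\frac1{2\ell})/(e\gamma^\ell)$. Hence $\Lambda(1)=1/e$. For $\gamma=1+\delta$, put $J=\lceil\delta^{-1/2}\rceil$. Taking $\ell=J$ gives $\Lambda\ge1/e-O(\sqrt\delta)$.

For the reverse inequality, take any sequence, padded with repetitions so that $\ell\ge J$. Let $T=\ln x_\ell$. Since $S/D_\gamma\le Te^{-T}$, we may assume $T\in[1/2,2]$. Write

$$S=T-\sum_{k\ge1}\psi\big(\ln(x_k/x_{k-1})\big),\qquad\psi(t)=t-1+e^{-t}.$$

The function $\psi$ is convex, nonnegative and increasing for $t\ge0$.

- If $x_J\ge e^{1/4}$, Jensen's inequality gives $S\le T-J\psi(1/(4J))=T-\Omega(\sqrt\delta)$.
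- Otherwise, $D_\gamma\ge e^T+J\delta(e^T-x_J)\ge e^T(1+\Omega(\sqrt\delta))$.

In both cases $S/D_\gamma\le1/e-\Omega(\sqrt\delta)$.

**The closed form.** Let $\lambda=(1+\sqrt\gamma)^{-2}$. The sequence $(1,\,1+1/\sqrt\gamma)$ gives $\Lambda\ge\lambda$. For the converse, we must show that

$$\sum_{k\ge1}(x_k-x_{k-1})(1/x_k-\lambda\gamma^k)\le\lambda.$$

The condition $\gamma\ge\gamma_0$ means $\lambda\gamma^3\ge1$, so the terms with $k\ge3$ are nonpositive. For $\alpha>0$,

$$\max_{y\ge1}\,[\,1-1/y-\alpha(y-1)\,]=\big((1-\sqrt\alpha)^+\big)^2.\tag{8}$$

Put $y=x_1$ and $u=\gamma\sqrt{\lambda y}$. Applying (8) to the second term shows that the first two terms total at most

$$g(y)=1-1/y-\lambda\gamma(y-1)+\big((1-u)^+\big)^2.$$

If $u\ge1$, then (8) gives $g(y)\le(1-\sqrt{\lambda\gamma})^2=\lambda$.

If $u<1$, then $\gamma<1+\sqrt\gamma$, so $\gamma<4$. Using $\lambda\gamma^3\ge1$ and $u^{-2}-u^2\ge4\ln(1/u)\ge4(1-u)$, we get

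$$y\,g'(y)=\frac{\lambda\gamma^2}{u^2}-\frac{u^2}{\gamma}-u(1-u)\ge\Big(\frac4\gamma-u\Big)(1-u)\ge0.$$

So $g$ is nondecreasing until $u=1$, where the previous case applies. ∎

The table lists the losses to three decimals. The middle column is computed numerically from (6).

| $\gamma$ | Deterministic, all markets (optimal) | Randomized, all markets (upper bound $\Lambda^+$) | Busy markets (optimal, $\Lambda$) |
|---|---|---|---|
| 1 | 0.500 | 0.368 | 0.368 |
| 2 | 0.333 | 0.212 | 0.172 |
| 4 | 0.200 | 0.133 | 0.111 |
| 9 | 0.100 | 0.072 | 0.063 |

## 7 Conclusion and Future Work

Under a sufficient budget, we have determined how much revenue a looser payment cap recovers in two settings. The optimal loss is $\Lambda(\gamma)$ for universally truthful mechanisms in busy markets, and $1/(1+\gamma)$ for deterministic mechanisms in arbitrary markets.

Three questions remain. For randomized mechanisms in arbitrary markets, we only place the optimal loss between $\Lambda(\gamma)$ and $\Lambda^+(\gamma)$, which agree at $\gamma=1$. We do not know whether Theorem 4 can be achieved in polynomial time. Finally, our lower bound does not cover mechanisms that are truthful only in expectation, which can shift payments between outcomes.
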